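# A POLYNOMIAL-TIME METHOD WITH ALMOST LINEAR STORAGE FOR SMOOTH CONVEX AND SADDLE-POINT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for variational inequalities store a few vectors, but their worst-case guarantees are powers of $1/\varepsilon$. Cutting-plane methods depend polynomially on $\log(1/\varepsilon)$, but they store a matrix. We show that for smooth problems of saddle type the two advantages can essentially be combined. The operator may be the gradient of a convex function, such a gradient plus a monotone linear map, or the operator of a convex-concave function on a product set. The feasible set is bounded and is given by convex inequalities with a known Slater point. All functions have locally Lipschitz Hessians, with polynomially growing bounds, and are accessed through their values. Let $B=\lceil\log_2(nL/\varepsilon)\rceil$, where $n$ is the dimension and $L$ bounds the constants of the problem. For every fixed $\delta>0$, we give a randomized method that finds an $\varepsilon$-solution in time polynomial in $nB$ using $O((nB)^{1+\delta})$ bits. The degree of the polynomial depends on $\delta$. The main step encodes a rounding ellipsoid of a level set by $O((nB)^\delta)$ vectors, from which the entries of its matrix can be recomputed on demand.

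**Key words.** variational inequalities, projection methods, convex optimization, memory-query tradeoffs, mixed discriminants

**AMS subject classifications.** 90C25, 90C33, 90C60, 68Q25

## 1. Introduction.

Given a closed convex set $C\subset\mathbb R^n$ and a monotone map $F$, the variational inequality VI$(F,C)$ asks for $x^*\in C$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$. We call $x$ an *$\varepsilon$-solution* if

$$x\in C,\qquad \langle F(x),x-y\rangle\le\varepsilon\quad\text{for all } y\in C. \tag{1.1}$$

The projected residual then satisfies $\|x-P_C[x-F(x)]\|^2\le\varepsilon$.

Two families of methods apply when little is known about $F$. The first contains the extragradient method [10] and the method of Solodov and Svaiter [19]. The latter separates the current iterate from the solutions by a hyperplane, projects, and discards the hyperplane. Such methods keep a few vectors, but their worst-case guarantees are powers of $1/\varepsilon$. The second family accumulates the hyperplanes in a polytope or an ellipsoid [12, 15, 1]. Its cost is polynomial in $n$ and $\log(1/\varepsilon)$, and it keeps about $n^2$ numbers. It is natural to ask whether slow convergence is the unavoidable price of not storing a matrix.

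For Lipschitz convex minimization this question was raised by Woodworth and Srebro [21]. Small memory is known to cost a polynomial factor in the number of oracle calls [13, 7, 14]. For feasibility problems with an adversarial separation oracle the loss is exponential [5, 22]. In the positive direction, the recursive cutting-plane methods of [6] use $O((n^2/p)\log(1/\varepsilon))$ bits and $O((n/p)\log(1/\varepsilon))^p$ calls, up to logarithmic factors. Saving a power of $n$ in memory in this way takes exponentially many calls. To our knowledge, no method with $n^{2-\Omega(1)}$ storage and complexity polynomial in $n$ and $\log(1/\varepsilon)$ was known for black-box convex minimization, even for smooth functions.

We give such a method for smooth problems. Fix an integer $q$ and let $L\ge2$. A function is *regular* if it is $C^2$ and, on each ball $\|x\|\le r$, its value, gradient, Hessian, and the Lipschitz constant of its Hessian are bounded by $L(1+r)^q$. For example, every function with a Lipschitz Hessian is regular for $q=3$ and some $L$. Our assumptions are as follows.

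**(A)** $C=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$ lies in the ball $\|x\|\le L$. Here $m\le L$, the $g_i$ are convex and regular, and $g_i(0)\le-1/L$.

**(B)** One of the following holds.

1. $F(x)=\nabla f(x)+Ax$, where $f$ is convex and regular, and $A$ is a monotone matrix (possibly zero) with $\|A\|\le L$.
2. $F=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$, where $\mathcal L(x_1,x_2)$ is convex-concave and regular, and each $g_i$ depends on only one of $x_1,x_2$.

The operators of the two largest test problems in [19] are of the first type.

Let $0<\varepsilon<1$ and $B=\lceil\log_2(nL/\varepsilon)\rceil$, so that a vector at working precision occupies $O(nB)$ bits. An oracle returns the values of the functions, and the entries of $A$, to $O(B)$ binary digits. Theorem 3.2 states that under (A) and (B), for every fixed $\delta>0$, an $\varepsilon$-solution can be found with probability at least $2/3$ in time $(nB)^{O(1)}$ and with $O((nB)^{1+\delta})$ bits. No condition number enters except through its logarithm, and no self-concordance is assumed. This answers the question above positively for these problems. It does not settle the case of nonsmooth functions or that of general monotone maps.

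The method has a simple geometric description. It passes through shrinking level sets of a convex function, as in [4, 9]. To work in a thin level set, one needs an ellipsoid of roughly the same shape. We never store this ellipsoid. Instead, we store a few vectors that define an auxiliary convex function $\Psi$, together with a point $\bar x$ at which the Hessian of $\Psi$ has the right shape. Any entry of this Hessian can be recomputed from the oracle, and determinants of a matrix given by its entries can be computed in linear space (cf. [20, 11]). The old ellipsoid is used to find the new vectors and is then forgotten, so no recursion builds up.

The difficulty is that the Hessian of a convex function can be badly conditioned at every point. A smoothed polyhedral function is nearly flat off its ridges and extremely curved across them. We take for $\Psi$ an average of many translates of one function, each smoothed along a single random direction, and we minimize a random linear perturbation of $\Psi$. The perturbation forces curvature in every direction. The translates share out the ridges so that each meets at most one, and one smoothing direction suffices for one ridge. There are more than $n^2$ translates, but they are all generated by a small number of vectors. The main work is to show that these strongly dependent translates behave like independent ones.

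## 2. The algorithm and its convergence.

We first treat the equation $\nabla f(x)=0$, where $n\ge2$ and $f$ is regular and strongly convex with modulus $1/L$. Let $x^*$ be its solution and $\mathbb B$ the unit ball. This section assumes exact arithmetic and exact sampling. Precision and storage are treated in section 3.

Put $R_0=L^2$, so that $\|x^*\|\le R_0$. Adding $(\|x\|^2-R_0^2)_+^{q+3}$ to $f$ does not move $x^*$. It preserves regularity, with $q$ and $\log L$ increased by constant factors, and we assume that this has been done. For $t_0=(2R_0)^{2q+6}$, with the original $q$, we then have

$$R_0\mathbb B\subset\{f\le t_0\}\subset3R_0\mathbb B .$$

Fix an integer $k\ge1$ and $\eta\in(0,1/2)$, and set

$$a=\frac{n(n+1)}\eta,\quad \rho=a\sqrt n,\quad R=16n\rho+1,\quad \mu=\frac1{2n\rho R},\quad \beta=\frac{3n}\eta,$$

$$b=\lceil(n^2/\eta)^{1/k}\rceil,\quad N=b^k,\quad \Gamma=\frac{(2kb+1)n\rho}\eta,\quad M=\frac{5(k+1)n\Gamma N}{\mu\eta},\quad \sigma_r=M^{1-2^r}.$$

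Note that $\sigma_1=1/M$ and $\sigma_{r+1}=\sigma_r^2/M$. A quantity is *polynomial* if it is at most $(n/\eta)^{O(1)}$, with an exponent depending only on $k$.

A convex body $K$ is *centered* if $K-K\subset aK$. A matrix $T$ *rounds $K$ with ratio $\kappa$* if $\kappa^{-1}T\mathbb B\subset K\subset\kappa T\mathbb B$. We denote the gauge, support function, and polar of $K$ by $\gamma$, $h_K$, and $K^\circ$.

**ALGORITHM 2.1 (encoding).** *Let $K$ be a centered convex body with $C^2$ boundary.*

*Draw independent vectors $Z_0$ and $Z_{r,s},Z'_{r,s}$ ($r\le k$, $s\le b$) with density proportional to $e^{-\gamma}$. Independently, draw $c$ with density*

$$\pi(c)\propto\exp\left(-\beta\left(h_K(c)-1+\tfrac1{2n}\right)_+\right).$$

*Set $v=\sigma_{k+1}Z_0$ and $U_{r,s}=\sigma_r(Z_{r,s}+Z'_{r,s})$. For $j\in\{1,\dots,b\}^k$ let $y_j=\sum_{r=1}^kU_{r,j_r}$. Define*

$$\varphi=(1+\gamma^4)^{1/4},\qquad \varphi_v(p)=\min_{s\in\mathbb R}\left\{\varphi(p+sv)+\tfrac12s^2\right\},\qquad \Psi(x)=\frac1N\sum_j\varphi_v(x+y_j).$$

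*Compute a minimizer $\bar x$ of $\Psi(x)-\langle c,x\rangle$. Return the record $(\bar x,v,(U_{r,s}))$.*

The record consists of $kb+2$ vectors. It *represents* any matrix $T$ such that

$$\tfrac14I\preceq T^\top\nabla^2\Psi(\bar x)\,T\preceq4I. \tag{2.1}$$

**ALGORITHM 2.2.** *Start with $t_0$, $z_0=0$, and $T_{-1}=R_0I$. Having $t_i$ and $z_i$, stop if $\|\nabla f(z_i)\|\le\varepsilon/(2L)$. Otherwise, apply Algorithm 2.1 to*

$$K_i=\{f\le t_i\}-z_i,$$

*and let $T_i$ be a matrix represented by the record. Draw two independent uniform points of $\{f\le t_i\}$. Let $t_{i+1}$ be the larger of their two values of $f$, and let $z_{i+1}$ be the point with the smaller value.*

The matrix $T_{i-1}$ supplies the coordinates in which iteration $i$ will be carried out. It has no influence on the distributions above.

We first analyze Algorithm 2.1. The algorithm is equivariant under linear changes of variables. Since $K\subset a(K\cap-K)$, John's theorem gives coordinates in which

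$$\mathbb B\subset K\subset\rho\mathbb B. \tag{2.6}$$

We use these coordinates through the end of the proof of Theorem 2.1. They are needed only for the analysis. In them, $\varphi$ is convex, $1$-Lipschitz, and $C^2$ with a bounded Hessian, and $\gamma\le\varphi\le\gamma+1$.

Let $p'=p+sv$ attain the minimum defining $\varphi_v(p)$, and let $H=\nabla^2\varphi(p')$. The optimality condition gives

$$p=p'+\langle v,\nabla\varphi(p')\rangle v,\qquad \det\frac{\partial p}{\partial p'}=1+v^\top Hv,\qquad \nabla^2\varphi_v(p)=H-\frac{Hvv^\top H}{1+v^\top Hv}. \tag{2.7}$$

Thus $\varphi_v$ is also convex, $1$-Lipschitz, and $C^2$ with a bounded Hessian. Moreover, $0\le\varphi-\varphi_v\le\|v\|^2/2$.

A positive function is *$\ell$-flat* if its logarithm is $\ell$-Lipschitz. A convex function $h$ is *$\Lambda$-smooth at $p$* if it is differentiable there and

$$h(p+z)\le h(p)+\langle\nabla h(p),z\rangle+\Lambda\|z\|^2\quad\text{for all } z.$$

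Our first lemma uses the classical device of sliding paraboloids (cf. [18]).

**LEMMA 2.1.** *Let $h$ be convex and $G$-Lipschitz, and let $\omega$ be an $\ell$-flat probability density. The points at which $h$ is not $\Lambda$-smooth have $\omega$-measure at most $\ell G/(2\Lambda)$.*

*Proof.* Let $S$ be the set of $\Lambda$-smooth points, and put $\Phi(p)=p-\nabla h(p)/(2\Lambda)$ on $S$. For any $w$, a maximizer $p$ of $h(p)-\Lambda\|p-w\|^2$ lies in $S$ and satisfies $\Phi(p)=w$. Hence $\Phi$ maps $S$ onto $\mathbb R^n$.

Let $p,p'\in S$ have gradients $g,g'$. Bound $h(p'+z)$ below by convexity at $p$ and above by smoothness at $p'$, with $z=(g-g')/(2\Lambda)$. This gives

$$h(p')-h(p)-\langle g,p'-p\rangle\ge\|g-g'\|^2/(4\Lambda).$$

Adding the symmetric inequality shows that $\Phi$ is nonexpansive, so it does not increase volume. Since it moves points by at most $G/(2\Lambda)$,

$$1\le\int_S\omega(\Phi(p))\,dp\le e^{\ell G/(2\Lambda)}\int_S\omega .\qquad\square$$

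The next lemma shows that, after smoothing along a random direction, the bad points carry little of the Hessian as well. Let $E_v$ be the set of points at which $\varphi_v$ is not $\Lambda$-smooth.

**LEMMA 2.2.** *Let $\ell\ge1$ and $0<\zeta\le1/2$. Let $\omega$ be an $\ell$-flat probability density, and let $v$ have a $(1/\sigma)$-flat density. Put $\Lambda_1=32n\ell^2/(\sigma\zeta)^2$. If $\Lambda\ge(1+\Lambda_1)\ell/(2\zeta)$, then*

$$\mathbb E\left[\mathbf 1\{\ell^2\|v\|^2\le\zeta\}\int_{E_v}(1+\operatorname{tr}\nabla^2\varphi_v)\,\omega\right]\le4\zeta .$$

*Proof.* By Lemma 2.1, the part of $E_v$ on which $\operatorname{tr}\nabla^2\varphi_v\le\Lambda_1$, together with the constant term of the integrand, contributes at most $\zeta$. It remains to estimate

$$I_v=\int\operatorname{tr}\nabla^2\varphi_v\cdot\mathbf 1\{\operatorname{tr}\nabla^2\varphi_v>\Lambda_1\}\,\omega .$$

Let $e_2(H)=\sum_{i<l}\lambda_i\lambda_l$, where the $\lambda_i$ are the eigenvalues of $H=\nabla^2\varphi$. The matrix field $(\operatorname{tr}H)I-H$ is positive semidefinite, is divergence-free in the sense of distributions, and has norm at most $\operatorname{tr}H$. Integration by parts, using $\|\nabla\varphi\|\le1$ and $\|\nabla\omega\|\le\ell\omega$, gives

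$$\int\omega\operatorname{tr}H\le\ell,\qquad 2\int\omega\,e_2(H)=-\int\nabla\omega^\top\big((\operatorname{tr}H)I-H\big)\nabla\varphi\le\ell^2. \tag{2.8}$$

By (2.7), computed in an eigenbasis of $H$,

$$\operatorname{tr}\nabla^2\varphi_v(p)\le X+Y,\qquad X=\frac{\operatorname{tr}H}{1+v^\top Hv},\quad Y=\frac{\|v\|^2e_2(H)}{1+v^\top Hv}.$$

Also, $(X+Y)\mathbf 1\{X+Y>\Lambda_1\}\le2X\mathbf 1\{X>\Lambda_1/2\}+2Y$. Change variables from $p$ to $p'$. When $\ell^2\|v\|^2\le\zeta$, we have $\omega(p)\le e^{\ell\|v\|^2}\omega(p')\le2\omega(p')$. Therefore

$$I_v\le4\int\omega\operatorname{tr}H\cdot\mathbf 1\{v^\top Hv<2\operatorname{tr}H/\Lambda_1\}+2\zeta .$$

The event in this integral implies $\langle v,u\rangle^2<2n/\Lambda_1$, where $u$ is a unit leading eigenvector of $H$. The density of $\langle v,u\rangle$ is $(1/\sigma)$-flat, and hence at most $1/(2\sigma)$. So the event has probability at most $\sqrt{2n/\Lambda_1}/\sigma=\zeta/(4\ell)$. By (2.8), the integral term has expectation at most $\zeta$. $\square$

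The *mixed discriminant* $D(A_1,\dots,A_n)$ is the symmetric multilinear form with $D(A,\dots,A)=\det A$. It is nonnegative on positive semidefinite matrices [3], and hence monotone in each of them. If $A_2,\dots,A_n$ are Hessians of $C^2$ functions, then $D(X,A_2,\dots,A_n)=\operatorname{tr}(X\mathsf C)$ for a matrix field $\mathsf C$ that is divergence-free in the sense of distributions. This is the polarized form of the identity $\operatorname{div}\operatorname{cof}\nabla^2h=0$.

Write

$$A=\nabla^2\varphi+\mu I,\qquad A_v=\nabla^2\varphi_v+\mu I,\qquad W(p)=e^{-\|p\|/R}.$$

Part 1 of the next lemma rests on the formula for the mass of a mixed Monge–Ampère measure (cf. [16]). Part 2 is a multiplicative version of the argument of Chern, Levine, and Nirenberg [8].

**LEMMA 2.3.**

1. *For any $z_1,\dots,z_n$,*
$$\int W(p)\,D(A(p+z_1),\dots,A(p+z_n))\,dp\le2\operatorname{vol}K^\circ .$$
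*The same holds with $A_v$ in place of $A$.*
2. *Let $w$ be a positive $C^2$ density with $\|\nabla w\|\le\ell w$ and $\|\nabla^2w\|\le\ell^2w$. Let $h_i,h_i'$, $i\le m$, be Lipschitz convex $C^2$ functions with bounded Hessians and $\sup|h_i-h_i'|\le\tau$. Let the remaining $n-m$ arguments of $D$ be constant positive semidefinite matrices. Then*
$$\int w\,D(\nabla^2h_1+\mu I,\dots,\nabla^2h_m+\mu I,\dots)\le\Big(1+\frac{\tau\ell^2}\mu\Big)^m\int w\,D(\nabla^2h'_1+\mu I,\dots,\nabla^2h'_m+\mu I,\dots).$$

*Proof.* For part 1, fix $r>0$. Let $\chi(p)$ equal $\|p\|^2/2$ on $r\mathbb B$ and $r\|p\|-r^2/2$ outside it. The convex $C^{1,1}$ functions $h_i=\varphi(\cdot+z_i)+\mu\chi$ differ by bounded amounts from the support function of $P=K^\circ+\mu r\mathbb B$.

For $s_i>0$, the gradient of $\sum s_ih_i$ has range $(\sum s_i)P$ up to a null set, and almost every value is taken once. The area formula gives

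$$\int\det\Big(\sum s_i\nabla^2h_i\Big)=\Big(\sum s_i\Big)^n\operatorname{vol}P .$$

Comparing coefficients of $s_1\cdots s_n$ yields $\int D(\nabla^2h_1,\dots,\nabla^2h_n)=\operatorname{vol}P$. By (2.6), $P\subset(1+\mu\rho r)K^\circ$. Thus the integral of $D(A(p+z_1),\dots)$ over $r\mathbb B$ is at most $e^{n\mu\rho r}\operatorname{vol}K^\circ$. Integrate this bound against $e^{-r/R}dr/R$ and use $n\mu\rho R=1/2$. The proof for $\varphi_v$ is identical.

For part 2, replace one argument at a time. Let $\mathsf C\succeq0$ be the field formed from the other arguments. Two integrations by parts give

$$\int w\operatorname{tr}\big(\nabla^2(h_i-h_i')\mathsf C\big)=\int(h_i-h_i')\operatorname{tr}(\nabla^2w\,\mathsf C)\le\tau\ell^2\int w\operatorname{tr}\mathsf C .$$

Finally, $\mu\operatorname{tr}\mathsf C\le\operatorname{tr}((\nabla^2h_i'+\mu I)\mathsf C)$. $\square$

We can now prove the result on which the method depends.

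**THEOREM 2.1.** *There is a polynomial $\Lambda$, depending only on $n,\eta,k$, with the following property. For every centered $K$ with $C^2$ boundary, with probability $1-O(\eta)$, the minimizer $\bar x$ in Algorithm 2.1 exists and, in the coordinates (2.6), satisfies $\|\bar x\|\le R-1$ and*

$$\frac{\|x-\bar x\|^2}{4\Lambda}\le\Psi(x)-\Psi(\bar x)-\langle c,x-\bar x\rangle\le\Lambda\|x-\bar x\|^2. \tag{2.9}$$

*The left inequality holds for $\|x\|\le R$, and the right one holds for all $x$. On this event, every matrix represented by the record rounds $K$ with ratio $\kappa_1=2\rho\sqrt{2\Lambda}$.*

*Proof.* *Step 1: location of $\bar x$.* We have $\mathbb E\gamma(Z_0)=n$. By Markov's inequality, with probability at least $1-\eta$ all the vectors $Z_0,Z_{r,s},Z'_{r,s}$ have norm at most $\Gamma$. Call this event $\mathcal G$. On it, $\|y_j\|\le1$ and $\|v\|\le\Gamma\sigma_{k+1}\le1$.

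The normalizing constant of $\pi$ is at least $(1-\frac1{2n})^n\operatorname{vol}K^\circ$. Consequently,

$$\pi\le\frac2{\operatorname{vol}K^\circ},\qquad \Pr\left[h_K(c)>1-\tfrac1{4n}\right]\le\frac{2n}{\beta-n}\le\eta, \tag{2.10}$$

where the second bound follows by radial integration. If $\mathcal G$ holds and $h_K(c)\le1-\frac1{4n}$, then

$$\Psi(0)\le2,\qquad \Psi(x)-\langle c,x\rangle\ge\frac{\gamma(x)}{4n}-2 .$$

Hence a minimizer exists, $\gamma(\bar x)\le16n$, and $\|\bar x\|\le R-1$. In particular, all the points $\bar x+y_j$ lie in $R\mathbb B$.

*Step 2: the lower bound.* The function $h(c')=\max_{\|x\|\le R}\{\langle c',x\rangle-\Psi(x)\}$ is convex and $R$-Lipschitz, and $\pi$ is $\beta\rho$-flat. Take $\Lambda\ge\beta\rho R/(2\eta)$. By Lemma 2.1, $h$ is $\Lambda$-smooth at $c$ except with probability $\eta$. Its gradient there is $\bar x$. Thus, for $\|x\|\le R$ and all $z$,

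$$\langle c+z,x\rangle-\Psi(x)\le\langle c+z,\bar x\rangle-\Psi(\bar x)+\Lambda\|z\|^2 .$$

Choosing $z=(x-\bar x)/(2\Lambda)$ gives the left inequality in (2.9).

*Step 3: expansion of the bad probability.* The right inequality holds if none of the points $\bar x+y_j$ belongs to $E_v$. Fix $j$, and let $P_j$ be the probability that $\mathcal G$ holds and $\bar x+y_j\in E_v\cap R\mathbb B$. We will show that

$$P_j\le2e\left(\frac{n^2}{N^2}+\frac{8e\eta}N\right). \tag{2.11}$$

Since $N\ge n^2/\eta$, the sum of these bounds over $j$ is $O(\eta)$.

We have $c=\nabla\Psi(\bar x)$, $\nabla^2\varphi_v\preceq A_v$, and $eW\ge1$ on $R\mathbb B$. The area formula and (2.10) therefore give

$$P_j\le\frac{2e}{\operatorname{vol}K^\circ}\,\mathbb E\left[\mathbf 1_{\mathcal G}\int_{E_v}W(p)\det\Big(\frac1N\sum_{j'}A_v(p+y_{j'}-y_j)\Big)dp\right]. \tag{2.12}$$

By multilinearity, the determinant is the average, over all tuples $J=(j^1,\dots,j^n)$, of

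$$D\big(A_v(p+y_{j^1}-y_j),\dots,A_v(p+y_{j^n}-y_j)\big). \tag{2.13}$$

The tuples containing $j$ at least twice form a fraction at most $n^2/(2N^2)$ of all tuples. By Lemma 2.3(1), their contribution to (2.12) is at most $2en^2/N^2$.

Now fix a tuple containing $j$ at most once. If $j$ occurs, the corresponding argument of (2.13) is $A_v(p)\preceq(1+\operatorname{tr}\nabla^2\varphi_v(p))I$. Let $X_1(p)$ be (2.13) with that argument, if present, replaced by $I$. In either case,

$$\text{the expression (2.13) is at most }(1+\operatorname{tr}\nabla^2\varphi_v(p))\,X_1(p). \tag{2.14}$$

*Step 4: removing the dependence.* Fix $p$, and fix $v$ with $\|v\|\le\Gamma\sigma_{k+1}$. Say that an argument with index $j^i\ne j$ has *level $r$* if $r$ is the first position in which $j^i$ and $j$ differ. Such an argument equals

$$A_v\big(p-U_{r,j_r}+U_{r,j^i_r}+d_i\big),\qquad d_i=\sum_{r'>r}\big(U_{r',j^i_{r'}}-U_{r',j_{r'}}\big).$$

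To *simplify* it means to replace it by $A(p-U_{r,j_r}+U_{r,j^i_r})$. Let $X_r$ be obtained from $X_1$ by simplifying all arguments of level less than $r$. Let $\mathcal G_r$ be the event that $\|Z_{r',s}\|,\|Z'_{r',s}\|\le\Gamma$ for all $r'\ge r$ and all $s$. We claim that

$$\mathbb E[\mathbf 1_{\mathcal G_r}X_r\mid v]\le(1+1/n)^{m_r}\,\mathbb E[\mathbf 1_{\mathcal G_{r+1}}X_{r+1}\mid v], \tag{2.15}$$

where $m_r$ is the number of arguments of level $r$.

To prove this, bound $\mathbf 1_{\mathcal G_r}$ by $\mathbf 1_{\mathcal G_{r+1}}$. Condition on $\mathcal G_{r+1}$ and on all the vectors $U_{r',s}$ except $u=U_{r,j_r}$. Arguments of higher level do not contain $u$, because it cancels in $y_{j^i}-y_j$. Arguments of lower level no longer contain $u$, because they have been simplified. All these arguments are therefore constant matrices.

The arguments of level $r$ in $X_r$ and $X_{r+1}$ have the forms $\nabla^2h_i(u)+\mu I$ and $\nabla^2h_i'(u)+\mu I$, respectively, where

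$$\sup|h_i-h_i'|\le\|d_i\|+\tfrac12\|v\|^2\le5k\Gamma\sigma_{r+1}\le\mu\sigma_r^2/n .$$

The density $w$ of $u$ is the convolution of two $(1/\sigma_r)$-flat densities. Placing one derivative on each factor gives $\|\nabla w\|\le w/\sigma_r$ and $\|\nabla^2w\|\le w/\sigma_r^2$. Lemma 2.3(2) now proves (2.15).

Applying (2.15) for $r=1,\dots,k$, we obtain

$$\mathbb E[\mathbf 1_{\mathcal G_1}X_1(p)\mid v]\le e\,\Theta_J(p),\qquad \Theta_J(p)=\mathbb E\,X_{k+1}(p). \tag{2.16}$$

The function $\Theta_J$ does not depend on $v$. Moreover, $X_{k+1}$ depends on $p$ and the vectors $U_{r,j_r}$ only through the differences $p-U_{r,j_r}$. A translation of $p$ can thus be absorbed into these $k$ independent vectors. It follows that $W\Theta_J$ is $\ell$-flat with $\ell=(k+1)/\sigma_k$. Since $I\preceq A(p)/\mu$, Lemma 2.3(1) gives

$$\int W\Theta_J\le\frac2\mu\operatorname{vol}K^\circ .$$

*Step 5: conclusion.* Apply Lemma 2.2 with $\omega$ proportional to $W\Theta_J$, $\sigma=\sigma_{k+1}$, and $\zeta=\mu\eta/N$. On $\mathcal G$ we have $\ell\|v\|\le(k+1)\Gamma\sigma_k/M\le\zeta$, and the lower bound required of $\Lambda$ is polynomial. By (2.14) and (2.16), the tuples containing $j$ at most once contribute to (2.12) at most

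$$2e\cdot e\cdot\frac2\mu\cdot4\zeta=\frac{16e^2\eta}N .$$

This proves (2.11), and hence (2.9).

Letting $x\to\bar x$ in (2.9) gives $I/(2\Lambda)\preceq\nabla^2\Psi(\bar x)\preceq2\Lambda I$. Together with (2.1) and (2.6), this proves the last assertion. $\square$

It is essential that $\kappa_1$ does not depend on the quality of the previous matrix. The losses therefore do not accumulate from one iteration to the next. We now return to the original coordinates.

**THEOREM 2.2.** *Let $\eta=c_0/(nB)$ with a sufficiently small constant $c_0$, and let $\kappa=\kappa_1na/\eta$. With probability at least $0.9$, Algorithm 2.2 stops within $O(nB)$ iterations, and at every iteration before it stops:*

1. *$K_i$ is centered, and $T_{i-1}$ rounds $K_i$ with ratio $\kappa$;*
2. *the conclusion of Theorem 2.1 holds for $K_i$.*

*Proof.* Property 1 holds for $i=0$. Suppose it holds for $i$, and write $G=\{f\le t_i\}$ and $G'=\{f\le t_{i+1}\}$. Property 2 then fails with probability $O(\eta)$. The ratio $\theta=\operatorname{vol}G'/\operatorname{vol}G$ is the maximum of two independent uniform variables on $[0,1]$. Given $t_{i+1}$, the point $z_{i+1}$ is uniform in $G'$.

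Let $g$ be the centroid of $G'$. With probability at least $1-\eta$, we have $z_{i+1}\in g+(1-\eta/n)(G'-g)$, and then $K_{i+1}\supset(\eta/n)(G'-g)$. Minkowski's inclusion $G'-G'\subset(n+1)(G'-g)$ shows that $K_{i+1}$ is centered.

Also, $\theta\ge\eta$ with probability $1-\eta^2$. Fix a direction, and let $S$ be the largest area of a section of $G$ orthogonal to it. Then

$$\operatorname{vol}G\ge S\cdot\operatorname{width}(G)/n,\qquad \operatorname{vol}G'\le S\cdot\operatorname{width}(G').$$

Hence $G'-G'\supset(\eta/n)(G-G)$, and

$$\frac\eta{na}K_i\subset K_{i+1}\subset aK_i. \tag{2.17}$$

By Theorem 2.1, $T_i$ rounds $K_{i+1}$ with ratio $\kappa$.

As long as $\|\nabla f(z_i)\|\ge\varepsilon/(4L)$, regularity gives $t_i-f(x^*)\ge2^{-O(B)}$. Then $G$ contains a ball of radius $2^{-O(B)}$ about $x^*$, so its volume is at least $2^{-O(nB)}$. On the other hand, $\mathbb E\theta=2/3$, and the initial volume is $2^{O(nB)}$. By Markov's inequality, the algorithm stops within $O(nB)$ iterations with probability at least $0.99$. The constant here does not depend on $c_0$. A union bound over these iterations completes the proof. $\square$

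The proof is unchanged if the stopping test uses a gradient with error at most $\varepsilon/(4L)$. The final point then satisfies $\|z_i-x^*\|\le3\varepsilon/4$.

## 3. Computational cost.

We now implement the method. The oracle accepts a point whose coordinates have $O(B)$ binary digits. It returns a value with absolute error at most $2^{-\nu B}$, where $\nu$ is a sufficiently large constant depending on $k$ and $q$. The errors may be arbitrary and may differ between calls. Time counts bit operations and oracle calls, and random bits are read only once. With $\eta=c_0/(nB)$, every polynomial quantity is both $(nB)^{O(1)}$ and $2^{O(B)}$.

Real parameters are stored after truncation to $O(B)$ digits. A quantity is *computable* if it can be found from the stored data in polynomial time, with $O(nB)$ bits of workspace and error at most $2^{-\nu'B}$. Here $\nu'$ can be made as large as desired by increasing $\nu$ and the number of stored digits.

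**LEMMA 3.1.** *Suppose that Algorithm 2.2 does not stop at iteration $i$ and that $K=K_i$ is centered. Then*

$$2^{-O(B)}\mathbb B\subset K\subset2^{O(B)}\mathbb B .$$

*At points of norm $2^{O(B)}$, the function $\gamma$ is computable, and so is $\nabla\gamma$ where $\gamma\ge1/2$. If $v$ and the $U_{r,s}$ have norms $2^{O(B)}$, then $\Psi$, $\nabla\Psi$, and each entry of $\nabla^2\Psi$ are computable as well. These computations do not use any of the matrices $T_l$.*

*Proof.* The level set contains a ball of radius $2^{-O(B)}$, and $K-K\subset aK$. This gives the first inclusion, and the second follows from $t_i\le t_0$.

Since $z_i+(z_i-x^*)/a$ belongs to the level set, convexity gives

$$t_i-f(z_i)\ge\frac{t_i-f(x^*)}{a+1}\ge2^{-O(B)}. \tag{3.1}$$

Thus $\langle\nabla f(z_i+y),y\rangle\ge2^{-O(B)}$ for $y\in\partial K$. It follows that $\gamma(y)$ is computable by bisection in the equation $f(z_i+y/\gamma)=t_i$.

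Implicit differentiation of this equation bounds $\nabla\gamma$, $\nabla^2\gamma$, and the Lipschitz constant of $\nabla^2\gamma$ by $2^{O(B)}$ near the unit sphere. By homogeneity, the corresponding bounds hold globally for $\varphi$. By (2.7), they hold for $\varphi_v$ and $\Psi$ as well.

The value of $\varphi_v$ is computable by one-dimensional convex minimization. To evaluate $\Psi$, run through the $N$ indices $j$ and form one vector $y_j$ at a time. Finite differences give the derivatives. $\square$

**LEMMA 3.2.** *Suppose that the entries of an integer matrix of order at most $n$ have $O(B)$ bits and can be obtained, consistently, from a subroutine. Its determinant can be computed exactly with polynomially many calls and operations, and with $O(nB)$ bits of workspace.*

*Proof.* Denote the matrix by $Q$, and let $p>n$ be a prime. The traces $\operatorname{tr}Q^l$, $l\le n$, can be computed modulo $p$ by applying $Q$ repeatedly to one coordinate vector at a time. Newton's identities then give $\det Q$ modulo $p$, using $O(n\log p)$ bits. The determinant has $O(nB)$ bits, so it is determined by $O(nB)$ primes of polynomial size. Combine the residues one at a time by the Chinese remainder theorem. $\square$

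For sampling we use the following result of Applegate and Kannan [2]. Let $V$ be convex and $G$-Lipschitz on $[-G,G]^n$, where $G\ge1$. Consider the lazy Metropolis walk with weights $e^{-V}$ on a grid of mesh $1/m$ in this cube, where $m\ge nG$. From any starting point, it is within total variation distance $\eta'$ of stationarity after a number of steps polynomial in $n$, $m$, and $\log(1/\eta')$.

We apply this to convex functions $V$ on $\mathbb R^n$ that are $G$-Lipschitz and satisfy $V(\xi)\ge V(0)+\|\xi\|/G-G$, with $G$ polynomial. The mass of $e^{-V}$ outside a cube of polynomial size is negligible. Run the walk on a polynomially fine grid, and add a uniform point of the final grid cell. The result is within any prescribed inverse-polynomial distance of the law proportional to $e^{-V}$. By a step-by-step coupling, it suffices to evaluate $V$ with inverse-polynomial error. The walk stores only one point.

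**THEOREM 3.1.** *Fix $\delta>0$ and $q$. Let $f$ be regular and strongly convex with modulus $1/L$. There is a randomized method that, with probability at least $2/3$, finds a point within distance $\varepsilon$ of the minimizer of $f$. It runs in time $(nB)^{O(1)}$ and uses $O((nB)^{1+\delta})$ bits.*

*Proof.* Take $k=\lceil3/\delta\rceil$, so that $b=O((nB)^\delta)$. We implement Algorithm 2.2 on the event of Theorem 2.2. The method aborts if it exceeds the time or storage bounds derived below.

*Access to $T_i$.* Suppose the record for $K_i$ is stored, together with $t_i$ and $z_i$. By Theorem 2.1 and Lemma 3.1, the matrix $Q=\nabla^2\Psi(\bar x)$ has eigenvalues between $2^{-O(B)}$ and $2^{O(B)}$, and its entries are computable.

To make repeated computations of an entry agree, we round on a randomly shifted grid, as in [17]. Choose powers of two $\Delta$ and $\epsilon_0$, both of size $2^{-O(B)}$, such that

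$$4n\Delta\le\lambda_{\min}(Q),\qquad \epsilon_0\le\frac{\eta\Delta}{3n^2}.$$

Draw and store a uniform multiple $s$ of $\epsilon_0$ in $[0,\Delta)$. Except with probability $\eta$, no number $Q_{lm}+s$ is within $\epsilon_0$ of a multiple of $\Delta$. Every evaluation of $Q_{lm}$ with error less than $\epsilon_0$ then produces the same number

$$\widetilde Q_{lm}=\Delta\lfloor(Q_{lm}+s)/\Delta\rfloor .$$

Moreover, $Q/2\preceq\widetilde Q\preceq2Q$.

Let $d_l$ be the leading principal minors of $\widetilde Q$, with $d_0=1$. The upper triangular matrix $\widehat T$ with positive diagonal and $\widehat T^\top\widetilde Q\widehat T=I$ has entries of the form $\pm(\text{a minor of }\widetilde Q)/\sqrt{d_ld_{l-1}}$. By Lemma 3.2, these can be evaluated deterministically to $O(B)$ digits. Let $T_i$ be the resulting matrix. With enough digits, it satisfies (2.1). We can thus multiply a vector by $T_i$ in polynomial time and with $O(nB)$ bits of workspace, using only the oracle and the data stored for iteration $i$.

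*Sampling.* At iteration $i$, use the coordinates $x=T_{i-1}\xi$. In these coordinates, $\kappa^{-1}\mathbb B\subset K_i\subset\kappa\mathbb B$. The required laws come from the three convex functions

$$\gamma,\qquad \beta(\gamma-1)_+,\qquad \beta\left(h_K-1+\tfrac1{2n}\right)_+ .$$

The second gives a law within $n/(\beta-n)\le\eta$ of the uniform law on $K_i$. All three have polynomial Lipschitz and growth constants. The first two are computable by Lemma 3.1. For the third, use

$$h_K(c)=\max_{\|\xi\|\le\kappa}\left\{\langle c,\xi\rangle-\kappa\|c\|(\gamma(\xi)-1)_+\right\}.$$

The projected subgradient method evaluates this maximum with inverse-polynomial error, in polynomial time and with $O(1)$ vectors.

We can therefore couple the $2kb+4$ samples of an iteration with exact samples, with total failure probability $O(\eta)$. By (2.17), strong convexity, and (3.1) at the new center, the two values of $f$ compared in Algorithm 2.2 differ by at least $2^{-O(B)}$. They are therefore compared correctly.

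*Computation of $\bar x$.* Let $\psi(\xi)$ be the middle expression in (2.9), and let $\bar\xi$ be its minimizer. The norm of $\xi$ and the norm in (2.6) agree up to polynomial factors, so $\|\bar\xi\|$ is polynomial. By convexity, the lower bound in (2.9) extends to any ball of polynomial radius, with a polynomial loss. Hence there is a polynomial $\Lambda_2$ such that

$$\langle\nabla\psi(\xi),\xi-\bar\xi\rangle\ge\|\xi-\bar\xi\|^2/\Lambda_2,\qquad \|\nabla\psi(\xi)\|\le4\Lambda_2\|\xi-\bar\xi\| \tag{3.2}$$

whenever $\|\xi-\bar\xi\|\le\|\bar\xi\|+1$. The second inequality follows from the upper bound in (2.9) and convexity.

The first inequality in (3.2) is condition (1.2) of [19] with a polynomial margin. A gradient step with stepsize $1/(16\Lambda_2^3)$ multiplies $\|\xi-\bar\xi\|^2$ by at most $1-1/(16\Lambda_2^4)$. Starting from $\xi=0$, polynomially many steps therefore reach accuracy $2^{-\nu'B}$. Errors in the gradients are amplified by only a polynomial factor.

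*Storage.* Multiply the vectors of the new record, and the displacement from $z_i$ to $z_{i+1}$, by $T_{i-1}$, and store them in the original coordinates. The record defining $T_{i-1}$ can then be deleted. At most two records are present at any time. They occupy $O(kbnB)=O((nB)^{1+\delta})$ bits.

The constants in Lemma 3.1 are the same at every iteration, and the truncation errors in the centers only add up. A single choice of $\nu$ therefore suffices. The additional failure probability is $O(\eta)$ per iteration, so the total is at most $1/3$ when $c_0$ is small. $\square$

It remains to treat constraints and nonsymmetric operators.

**THEOREM 3.2.** *Fix $\delta>0$ and $q$, and suppose that (A) and (B) hold. There is a randomized method that finds an $\varepsilon$-solution of VI$(F,C)$ with probability at least $2/3$. It runs in time $(nB)^{O(1)}$ and uses $O((nB)^{1+\delta})$ bits.*

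*Proof.* Put $\tau=\varepsilon/(6L^3)$, $\vartheta=\tau^3/(8L^3)$, and

$$p(x)=\frac\tau2\|x\|^2+\frac1{3\vartheta}\sum_i(g_i(x)+\tau)_+^3 .$$

Let $\hat x$ be the unique zero of the strongly monotone map $F+\nabla p$, and let $\lambda_i=(g_i(\hat x)+\tau)_+^2/\vartheta$. For $y\in C$, convexity gives

$$\langle F(\hat x),\hat x-y\rangle\le\tau\langle\hat x,y-\hat x\rangle+\sum_i\lambda_i\big(g_i(y)-g_i(\hat x)\big). \tag{3.3}$$

Take $y=0$. Monotonicity gives $\langle F(\hat x),\hat x\rangle\ge-L\|\hat x\|$, and $g_i(\hat x)\ge-\tau$ whenever $\lambda_i>0$. Hence

$$\tau\|\hat x\|^2+\frac1{2L}\sum_i\lambda_i\le L\|\hat x\|. \tag{3.4}$$

It follows that $\|\hat x\|\le L/\tau$ and $\sum_i\lambda_i\le2L^3/\tau$. The definition of $\lambda_i$ now yields $g_i(\hat x)\le-\tau/2$. Thus $\hat x\in C$ and $\|\hat x\|\le L$, and (3.4) improves to $\sum_i\lambda_i\le2L^3$. The right-hand side of (3.3) is therefore at most $\tau L^2/4+2L^3\tau\le\varepsilon/2$. By regularity, every point within a suitable distance $2^{-O(B)}$ of $\hat x$ satisfies (1.1).

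Next we express $\hat x$ through a saddle point. In case (B2), the penalty splits as $p_1(x_1)+p_2(x_2)$, and $\hat x$ is the saddle point of

$$\widetilde{\mathcal L}=\mathcal L+p_1-p_2 .$$

In case (B1), absorb the symmetric part of $A$ into $f$, so that $A$ is skew-symmetric. Then $(\hat x,\hat x)$ is the saddle point of

$$\widetilde{\mathcal L}(x_1,x_2)=(f+p)(x_1)-(f+p)(x_2)+\langle Ax_2,x_1\rangle .$$

In both cases, $\widetilde{\mathcal L}$ is strongly convex-concave with modulus $\tau$. It is regular with $L$ replaced by $2^{O(B)}$ and $q$ by a larger constant.

Let $V(x_1)=\max_{x_2}\widetilde{\mathcal L}(x_1,x_2)$. The maximizer has norm at most $\|\nabla_2\widetilde{\mathcal L}(x_1,0)\|/\tau$, and at the maximizer,

$$\nabla^2V=\widetilde{\mathcal L}_{11}-\widetilde{\mathcal L}_{12}\widetilde{\mathcal L}_{22}^{-1}\widetilde{\mathcal L}_{21}.$$

Hence $V$ is strongly convex and regular, again with constant $2^{O(B)}$ and a larger fixed exponent. Apply Theorem 3.1 to $V$, adding a dummy quadratic variable to any block of dimension one.

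Each requested value of $V$ is obtained by applying Theorem 3.1 to $-\widetilde{\mathcal L}(x_1,\cdot)$. Repeating this inner computation $O(B)$ times and keeping the best value makes its failure probability negligible. The outer method tolerates oracle errors that differ between calls, so the randomness of the inner computation causes no difficulty. A final inner computation recovers $x_2$.

The running times of the two levels multiply, and their storage requirements add. Repeating the outer computation a constant number of times and keeping the best value of $V$ gives success probability at least $2/3$. $\square$

## 4. Concluding remarks.

For smooth convex and saddle-point problems satisfying (A) and (B), polynomial dependence on $n$ and $\log(1/\varepsilon)$ does not require storing a matrix. It is enough to keep $O((nB)^\delta)$ vectors, because the oracle can regenerate the geometry that a cutting-plane method would keep in memory. The result concerns complexity only. Our bound on the degree of the polynomial is $2^{O(1/\delta)}$, and we make no claim of practical efficiency.

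Two restrictions remain. First, the Lipschitz continuity of the Hessians is used to recover $\nabla^2\Psi(\bar x)$ to high precision. Although its constant enters only logarithmically, the argument does not cover general nonsmooth convex functions. Second, Theorem 2.1 relies on the nonnegativity of mixed discriminants, which fails for nonsymmetric monotone matrices. We do not know whether almost linear storage suffices for all smooth monotone maps.
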